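\documentclass[10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{rk}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\halt}{\mathrm{halt}}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf The Limit of Fixed-Step Block-Coordinate Descent on Quadratic Programs Is Computable for Two Blocks and Undecidable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal block-coordinate descent (BCD) converges on semi-algebraic programs over polytopes, which makes it a natural inner loop for distributed augmented Lagrangian methods. We study whether its limit can be predicted. For quadratic costs, at most two blocks and fixed proximal matrices dominating the block Hessians, the active set settles after finitely many sweeps and the limit is exactly computable from rational data. Neither convexity nor strict complementarity is needed. With three blocks, there is a single box-constrained quadratic program, with only two critical points, on which exact or slightly damped BCD simulates a universal machine. It is undecidable which critical point is reached from a given rational start, and the probability of reaching the minimiser from a uniformly random start is not computable. With more blocks, undecidability holds for any fixed rational damping. Adding one agent and one sphere constraint makes termination of the two-level method of Hours and Jones undecidable, on a program that has a unique KKT point and meets their regularity assumptions.
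\end{abstract}

\section{Introduction}
In distributed nonlinear predictive control, a group of agents has to solve a coupled non-convex program within a limited number of communication rounds. Hours and Jones \cite{hj14} do this with a method of multipliers whose primal problems are treated by proximal block-coordinate descent (BCD). By the results of \cite{abs13}, each inner loop converges to a single critical point when the data are semi-algebraic. The outer loop is analysed locally, and its global behaviour is assessed by recording the fraction of random runs that become feasible within a given number of iterations. Three questions are left open by such an analysis. Which critical point do the agents select? How long must they iterate before they are close to it? How many iterations reveal the final success rate?

Existing theory gives reasons for optimism. Descent sequences of semi-algebraic functions have finite length \cite{abs13}, and for the gradient method the length can be bounded uniformly over starting points \cite{josz23}. For quadratic costs over polyhedra, matrix splitting methods converge linearly even without convexity \cite{lt92}. The known obstacles are matters of complexity. Finding a KKT point of a box-constrained quadratic program (QP) is CLS-complete \cite{fghs24}, and predicting the outcome of discrete local search \cite{psy90} or of online gradient descent \cite{crw19} is PSPACE-hard. These results need instances of growing size, and they do not exclude an algorithm.

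Undecidability is known for saturated linear systems with a general matrix \cite{ss95,bbkt01}. Coordinate descent on a box is such a system, but its matrix is symmetric and its cost decreases at every step. In the language of neural networks it is a Hopfield net. Hopfield nets can carry out computations with bounded memory when their size grows with that memory \cite{so03}. A fixed one is known to be universal if it is driven by an \emph{external} clock \cite{soa00}, in which case it no longer descends a fixed cost.

We show that no external clock is needed, and that the answer to the three questions depends on the number of blocks.
\begin{itemize}
\item With one or two blocks, a quadratic cost and fixed proximal matrices that dominate the block Hessians, the iterates eventually have a constant active set and a closed form. Their limit can be computed exactly (Theorem~\ref{th:two}). The classical identification theorems \cite{cm87,bm88} assume strict complementarity; ours does not.
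\item With three blocks and step sizes in an interval $[1-\delta,1]$, where $1$ means exact block minimisation, BCD on one fixed QP simulates a universal machine (Theorem~\ref{th:three}). No computable stopping rule then guarantees proximity to the limit, and the success probability is not computable. Smaller constant steps are covered at the price of more blocks (Corollary~\ref{cor:steps}).
\item On a fixed program with four agents, termination of the complete method of \cite{hj14} is undecidable (Theorem~\ref{th:outer}).
\end{itemize}
The negative results concern the point that the method selects. The minimisers of our programs are easy to find by other means.

The simulation takes place while the iterates approach a vertex at which the gradient vanishes. Near this vertex the updates are positively homogeneous, so that infinitely many machine steps fit into a trajectory of finite length. Simulating machines by piecewise linear layers goes back to \cite{ss95}, and using a clock to suppress the backward action of symmetric weights comes from the work on Hopfield nets \cite{soa00,so03}. The new ingredient is a robust clock with decaying amplitude, which the Gauss--Seidel order produces on a strongly convex QP in six variables.

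Sections \ref{sec:back} and \ref{sec:pb} fix the setting. Sections \ref{sec:two} and \ref{sec:three} treat the inner loop with two and three blocks, and Section \ref{sec:outer} treats the outer loop. Section \ref{sec:num} displays the clock as an example.

\section{Background}
\label{sec:back}
The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $U$ is $P_U$, and its normal cone at $u$ is $\Ncal_U(u)$. The componentwise positive part is $[\cdot]_+$.

\begin{definition}[Critical point]
The \emph{residual} of a smooth function $f$ at a point $z$ of a polytope $\Zcal$ is $d(0,\nabla f(z)+\Ncal_\Zcal(z))$. The point is \emph{critical} if its residual is zero.
\end{definition}

\begin{lem}[Polyhedral projection {\cite[Thm.~4.1.1]{fp03}}]
\label{lem:proj}
Let $U$ be a polyhedron and $u=P_U(y)$. Let $U'$ be the intersection of the tangent cone to $U$ at $u$ with $(y-u)^\perp$. Then $P_U(y+h)=u+P_{U'}(h)$ for all small enough $h$.
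\end{lem}

\begin{definition}[Counter machine]
A counter machine has finitely many counters with values in $\Nset$ and finitely many instructions. An \emph{increment} adds one to a counter and jumps to a given instruction. A \emph{test} jumps to one instruction if a given counter is zero, and otherwise decrements that counter and jumps to a second instruction. The instruction $\halt$ does nothing. A \emph{configuration} consists of the current instruction and the counter values.
\end{definition}

\begin{lem}[Halting problem \cite{minsky67}]
\label{lem:minsky}
There is a counter machine, with initial instruction $q_0\ne\halt$, such that the set $\Kcal$ of those $e\in\Nset$ for which it reaches $\halt$ from the counter values $(e,0,\ldots,0)$ is undecidable.
\end{lem}

This machine is fixed throughout. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.

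\begin{lem}[Non-computable volumes]
\label{lem:vol}
Let $\Scal_1\subset\Scal_2\subset\cdots$ be semi-algebraic subsets of a box, with union $\Scal$. Assume that a rational description of $\Scal_l$ can be computed from $l$. Assume also that from $e$ one can compute a rational box $\Bcal_e$ of positive volume, which is contained in $\Scal$ if $e\in\Kcal$ and disjoint from $\Scal$ otherwise. Then $\vol\Scal$ is not computable, and no computable function $L$ satisfies $\vol\Scal-\vol\Scal_{L(k)}\le1/k$ for all $k\ge1$.
\end{lem}
\begin{proof}
Suppose that $L$ exists. Given $e$, take $k$ with $1/k<\vol\Bcal_e$. Then $e\in\Kcal$ if and only if $\Scal_{L(k)}$ meets $\Bcal_e$. This can be decided by Tarski's theorem, contradicting Lemma \ref{lem:minsky}.

The boundary of $\Scal_l$ has measure zero. Hence $\vol\Scal_l$ can be computed to any accuracy by counting the grid cubes that lie in $\Scal_l$ and those that meet it. If $\vol\Scal$ were computable, a search over $l$ would therefore provide $L$.
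\end{proof}

\section{Problem formulation}
\label{sec:pb}
The inner problem of the method of multipliers has the form
\begin{align}
\label{eq:pb}
\text{minimise}~f(z_1,\ldots,z_N)\quad\text{s.t.}~z_i\in\Zcal_i,~i=1,\ldots,N,
\end{align}
where each agent owns a block $z_i$ and a nonempty polytope $\Zcal_i\subset\Rset^{n_i}$. We write $\Zcal$ for the product of the $\Zcal_i$ and take $f$ to be a polynomial. In Sections \ref{sec:two} and \ref{sec:three} it is quadratic,
\begin{align}
\label{eq:quad}
f(z)=\tfrac12z^\top Qz+b^\top z,
\end{align}
with $Q$ symmetric. This is the case for the augmented Lagrangian of a QP with linear couplings. The inner loop of \cite{hj14} repeats Algorithm \ref{alg:sweep}, and $z^l$ denotes the iterate after $l$ sweeps.

\begin{algorithm}
\caption{\label{alg:sweep}One sweep of proximal BCD}
\begin{algorithmic}
\For{$i=1,\ldots,N$}
\State Let $h$ minimise $\nabla_{z_i}f(z)^\top h+\frac12h^\top M_i^lh$
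\State \quad subject to $z_i+h\in\Zcal_i$
\State $z_i\leftarrow z_i+h$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{ass}[Proximal matrices]
\label{ass:M}
The matrices $M_i^l$ are symmetric, their eigenvalues stay in a compact subset of $(0,\infty)$, and $M_i^l\succeq\nabla^2_{z_i}f$ on $\Zcal$.
\end{ass}

The choice in \cite{hj14} is $M_i^l=B_i^l+\alpha_i^lI$ with $C_iI\prec B_i^l\prec2C_iI$. Here $C_i$ bounds the block Hessian and $\alpha_i^l$ stays in a compact subset of $(0,\infty)$, so Assumption \ref{ass:M} holds.

\begin{lem}[Convergence of the sweeps \cite{abs13,hj14}]
\label{lem:conv}
Under Assumption \ref{ass:M}, $f(z^l)$ is nonincreasing, the residual at $z^l$ tends to zero, and $z^l$ converges to a critical point $z^\infty$.
\end{lem}
\begin{proof}
Optimality of $h$ gives $\nabla_{z_i}f(z)^\top h\le-h^\top M_i^lh$, so each update decreases $f$ by at least $\frac12h^\top M_i^lh$. The optimality conditions also bound the residual at $z^{l+1}$ by a constant times $\|z^{l+1}-z^l\|$. For a semi-algebraic function that is continuous on its closed domain, a bounded sequence with these two properties converges to a critical point \cite[Thm.~2.9]{abs13}.
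\end{proof}

With rational data and matrices, every iterate is rational and can be computed exactly. The question is whether $z^\infty$ can be computed too.

\section{Inner loop with two blocks: Finite identification}
\label{sec:two}
In this section $f$ is given by \eqref{eq:quad}, $N=2$, and $M_i^l=M_i$ does not depend on $l$. The case $n_2=0$ is allowed and gives the projected gradient method. A network with a bipartite coupling graph is also covered, if the two colour classes are updated in turn.

\subsection{Algorithm description}
After the change of variables $z_i\mapsto M_i^{1/2}z_i$, we may assume that $M_i=I$. By Assumption \ref{ass:M}, the matrices $R_i:=(I-Q_{ii})^{1/2}$ exist, and a sweep reads
\begin{align*}
z_1^{l+1}&=P_{\Zcal_1}(R_1^2z_1^l-Q_{12}z_2^l-b_1),\\
z_2^{l+1}&=P_{\Zcal_2}(R_2^2z_2^l-Q_{12}^\top z_1^{l+1}-b_2).
\end{align*}
Set $u_{l+1}:=(z_1^{l+1},R_2z_2^l)$ and $v_l:=(R_1z_1^l,z_2^l)$, and let
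\begin{align*}
T:=\begin{pmatrix}R_1&-Q_{12}\\0&R_2\end{pmatrix}.
\end{align*}
Direct substitution gives
\begin{align}
\label{eq:lift}
\begin{aligned}
u_{l+1}&=P_{\Zcal_1\times\Rset^{n_2}}\big(Tv_l-(b_1,0)\big),\\
v_{l+1}&=P_{\Rset^{n_1}\times\Zcal_2}\big(T^\top u_{l+1}-(0,b_2)\big).
\end{aligned}
\end{align}
The analysis relies on the fact that the two half-steps use adjoint matrices.

\subsection{Convergence analysis}
We call a sequence an \emph{exponential sum} if, for all large $l$, it equals a finite and possibly empty sum $\sum_j\lambda_j^ld_j$ with $\lambda_j>0$.

\begin{lem}[Iteration on cones]
\label{lem:cone}
Let $U$ and $V$ be polyhedral cones in two Euclidean spaces, and let $T$ be linear. Any sequence with
\begin{align}
\label{eq:cone}
u_{l+1}=P_U(Tv_l),\qquad v_{l+1}=P_V(T^\top u_{l+1})
\end{align}
is an exponential sum.
\end{lem}
\begin{proof}
We use induction on the sum of the dimensions of the two spaces. If some $u_l$ or $v_l$ with $l\ge1$ is zero, all later terms vanish. This covers the case of a zero-dimensional space. Assume from now on that no such term is zero.

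\emph{Step 1: normalisation.} The projection onto a closed convex cone satisfies $\|P(y)\|^2=y^\top P(y)$, and $x^\top y\le x^\top P(y)$ for every $x$ in the cone. Therefore
\begin{align*}
\|v_l\|^2&=u_l^\top Tv_l\le\|u_l\|\,\|u_{l+1}\|,\\
\|u_{l+1}\|^2&=v_l^\top T^\top u_{l+1}\le\|v_l\|\,\|v_{l+1}\|.
\end{align*}
The ratios of consecutive terms of $\|u_1\|,\|v_1\|,\|u_2\|,\ldots$ are thus nondecreasing. They are at most $\|T\|$, so they tend to some $\sigma>0$. Replacing $T,u_l,v_l$ by $T/\sigma$, $\sigma^{-2l}u_l$, $\sigma^{-2l-1}v_l$, we may assume that $\sigma=1$.

\emph{Step 2: convergence to a nonzero point.} Let $\xi_l:=(u_l,v_l)$ and
\begin{align*}
E(u,v):=\tfrac12\|u\|^2+\tfrac12\|v\|^2-u^\top Tv.
\end{align*}
Then $E_l:=E(\xi_l)=\frac12(\|u_l\|^2-\|v_l\|^2)\ge0$. Each half-step minimises $E$ in one variable, so
\begin{align}
\label{eq:Edec}
E_l-E_{l+1}\ge\tfrac12\|\xi_{l+1}-\xi_l\|^2.
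\end{align}
Let $S$ be the span of the smallest face of $U\times V$ containing $\xi_{l+1}$. The vector $(u_{l+1}-Tv_l,\,v_{l+1}-T^\top u_{l+1})$ is orthogonal to $S$, whence
\begin{align*}
\|P_S\nabla E(\xi_{l+1})\|\le\|T\|\,\|v_{l+1}-v_l\|.
\end{align*}
Diagonalising the quadratic form $E$ on $S$ gives a constant $C_S$ with $|E(\xi)|\le C_S\|P_S\nabla E(\xi)\|^2$ on $S$. There are finitely many faces, so $E_{l+1}\le C(E_l-E_{l+1})$ for some $C$.

Thus $E_l$ decays geometrically. By \eqref{eq:Edec}, $\xi_l$ converges geometrically to a fixed point $(u^*,v^*)$ of \eqref{eq:cone}. The ratios of Step 1 tend to one, so the norms cannot tend to zero geometrically. Hence $\|u^*\|=\|v^*\|>0$.

\emph{Step 3: reduction of the dimension.} Put $u_l':=u_l-u^*$ and $v_l':=v_l-v^*$. By Lemma \ref{lem:proj}, for large $l$ these satisfy \eqref{eq:cone} with polyhedral cones
\begin{align*}
U'\subset(Tv^*-u^*)^\perp,\qquad V'\subset(T^\top u^*-v^*)^\perp.
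\end{align*}
Since $U$ and $V$ are cones, $U'$ contains the line $\Rset u^*$ and $V'$ contains $\Rset v^*$. Projection onto a cone preserves the component along any line in that cone. For large $l$ we have $v_l'\in V'$, and so
\begin{align*}
(u^*)^\top u_{l+1}'=(T^\top u^*)^\top v_l'=(v^*)^\top v_l'.
\end{align*}
In the same way, $(v^*)^\top v'_{l+1}=(u^*)^\top u'_{l+1}$. These inner products are eventually constant and tend to zero, so they are eventually zero.

A tail of $(u_l',v_l')$ therefore satisfies \eqref{eq:cone} in the spaces $(u^*)^\perp$ and $(v^*)^\perp$. The cones are the intersections of $U'$ and $V'$ with these spaces, and the linear map is the restriction of $P_{(u^*)^\perp}T$ to $(v^*)^\perp$. By induction, $(u_l',v_l')$ is an exponential sum. Adding $(u^*,v^*)$ and undoing the scaling preserve this property.
\end{proof}

\begin{theo}[Two blocks]
\label{th:two}
Let $f$ be quadratic and $N\le2$, and let the $M_i$ be constant and satisfy Assumption \ref{ass:M}. For every $z^0\in\Zcal$ there are finitely many $\lambda_j\in(0,1)$ and vectors $d_j$ such that
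\begin{align}
\label{eq:closed}
z^l=z^\infty+\sum_j\lambda_j^ld_j\quad\text{for all large }l.
\end{align}
The set of constraints active at $z^l$ is eventually constant. If $f$, $\Zcal$, the $M_i$ and $z^0$ are rational, then $z^\infty$ is rational, and an algorithm computes it from these data in finitely many steps.
\end{theo}
\begin{proof}
The sequence \eqref{eq:lift} converges by Lemma \ref{lem:conv}. By Lemma \ref{lem:proj}, its difference from its limit eventually satisfies \eqref{eq:cone}. This difference is an exponential sum tending to zero, which gives \eqref{eq:closed}. The slack of each constraint is then a scalar exponential sum, so it is eventually zero or eventually nonzero.

For the last claim, return to the original variables and perform the following test for $l=1,2,\ldots$ Let $A$ be the active set at $z^l$. Let $\Theta$ be the sweep in which the constraints in $A$ are imposed as equalities and all others are dropped. It is a rational affine map. Put $y^k:=\Theta^k(z^l)$.

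The true sweep maps $y^k$ to $y^{k+1}$ provided that $y^{k+1}\in\Zcal$ and that, in each block, the negative gradient of the model at the new point lies in the cone generated by the outward normals from $A$. By Fourier--Motzkin elimination, these conditions form a finite system of rational affine inequalities in $y^k$.

Regard $\Theta$ as a matrix acting on vectors $(y,1)$. First check that the minimal polynomial of the vector $(y^0,1)$ has only simple roots, all in $(0,1]$. If so, each inequality takes the form $\sum_jc_j\lambda_j^k\ge0$ with known real algebraic numbers $c_j,\lambda_j$. Unless all $c_j$ vanish, the nonzero term with the largest base dominates beyond a computable index. One can therefore decide whether the inequalities hold for all $k\ge0$.

If both checks succeed, then $y^k=z^{l+k}$ for all $k$, and $z^\infty$ is the coefficient of the base $1$. It is rational because $1$ is a simple rational root. By the first part of the theorem, both checks succeed for every large $l$.
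\end{proof}

\begin{rk}
Without strict complementarity, the final active set of the iterates may be smaller than the active set at $z^\infty$.
\end{rk}

\section{Inner loop with three blocks: Universal computation}
\label{sec:three}
\subsection{Program description}
We take $N=3$ and
\begin{align}
\label{eq:W}
f(z)=\tfrac12z^\top(I-W)z,\qquad\Zcal=[0,1]^n,
\end{align}
where $W$ is symmetric with zero diagonal blocks. Its entries are called \emph{weights}. Block updates are counted by a time $t=1,2,\ldots$, so that agent $t$ moves at time $t$. Agent indices are read modulo $3$.

With the proximal matrix $I/\omega_t$, each coordinate $\nu$ of the moving agent is replaced by the projection onto $[0,1]$ of its \emph{input}
\begin{align}
\label{eq:input}
(1-\omega_t)z_\nu+\omega_t(Wz)_\nu .
\end{align}
For $\omega_t=1$ this is exact cyclic coordinate minimisation. Any constant $\omega_t\in(0,1)$ is admissible in \cite{hj14}, with $C_i=1$.

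The coordinates form four groups, and all weights not listed below are zero. A small rational number $\delta>0$ is fixed at the end. The dimension $n$ does not depend on it.

\emph{1) Clock.} Each agent owns a pair of clock coordinates. The weights between the pairs of any two agents form the matrix
\begin{align*}
D:=\frac14\begin{pmatrix}-2&1\\1&-2\end{pmatrix}.
\end{align*}
Let $c(t)$ be the pair written at time $t$, and let $c(-2),c(-1),c(0)$ be the initial pairs. The \emph{nominal clock} is defined by $\bar c(-1)=(1,0)$, $\bar c(0)=(0,0)$ and
\begin{align*}
\bar c(t)=\big[D\big(\bar c(t-1)+\bar c(t-2)\big)\big]_+ .
\end{align*}
Its first steps, multiplied by $128$, are
\begin{align}
\label{eq:table}
\begin{array}{c|c|c}
t&\text{input}&\text{new pair}\\\hline
1&(-64,\,32)&(0,\,32)\\
2&(8,\,-16)&(8,\,0)\\
3&(4,\,-14)&(4,\,0)\\
4&(-6,\,3)&(0,\,3)\\
5&(-5/4,\,-1/2)&(0,\,0)
\end{array}
\end{align}
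The recursion is positively homogeneous and commutes with exchanging the two entries. Hence $\bar c(t+5)$ is obtained from $\bar c(t)$ by exchanging the entries and multiplying by $3/128$. In particular, no entry of a nominal input is ever zero. With $\gamma:=(3/128)^6$,
\begin{align}
\label{eq:return}
\bar c(28)=(0,\tfrac43\gamma),\quad\bar c(29)=(\gamma,0),\quad\bar c(30)=(0,0).
\end{align}

\emph{2) Gates.} At time $t$, the nominal pairs of the two resting agents form the vector $v(t):=(\bar c(t-2),\bar c(t-1))\in\Rset^4$. Replace each pair by the difference of its entries. Then $v(1),\ldots,v(5)$ become positive multiples of
\begin{align*}
(1,0),\quad(0,-1),\quad(-4,1),\quad(2,1),\quad(4,-3),
\end{align*}
and $v(6),\ldots,v(10)$ become positive multiples of their opposites. These ten rays are distinct. As the $v(t)$ are nonnegative, $v(j)$ and $v(k)$ are linearly independent whenever $j\not\equiv k\pmod{10}$.

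For each ordered pair of distinct $j,k\in\{1,\ldots,30\}$ with $j\equiv k\pmod3$, we can therefore choose a rational vector $\ell_{jk}$ with
\begin{align}
\label{eq:ell}
\ell_{jk}^\top v(j)<0<\ell_{jk}^\top v(k).
\end{align}
Agent $j$ receives a coordinate $g_{jk}$, called a \emph{gate}. It has the weights $\delta\ell_{jk}$ to the clock pairs of agents $j-2$ and $j-1$. From now on, indices of gates and layers are read modulo $30$.

\emph{3) Layers.} A \emph{word} is a nonnegative vector with an entry $p_q$ for each instruction $q$ and an entry $m_i$ for each counter $i$. It \emph{encodes} the configuration with instruction $q$ and counter values $k_i$ if, for some $u>0$,
\begin{align*}
p_q=u,\quad p_{q'}=0~(q'\ne q),\quad m_i/u\in[k_i,k_i+\tfrac13].
\end{align*}
Define maps $\Phi_j(x):=[E_jx]_+$, $j=1,\ldots,30$, by the following integer matrices.
\begin{itemize}
\item $E_4$ replaces each $p_q$ by $p_q-\sum_{q'\ne q}p_{q'}$ and keeps the $m_i$.
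\item $E_5$ keeps the word. For each test $q$, acting on counter $i$, it appends the two entries $2p_q-3m_i$ and $p_q-3m_i$.
\item $E_6$ returns a word. Let $\zeta_q$ be the first appended entry of test $q$ minus the second. The new instruction entries are sums of the following contributions. An increment $q$ gives $p_q$ to its successor. A test $q$ gives $\zeta_q$ to its zero branch and $p_q-\zeta_q$ to its other branch. The entry $p_\halt$ is given to $\halt$. The entry $m_i$ gains $p_q$ for each increment $q$ of counter $i$ and loses $p_q-\zeta_q$ for each test $q$ of counter $i$.
\item Every other $E_j$ is the identity.
\end{itemize}
Agent $j$ receives a vector of coordinates, called \emph{layer} $j$, with one coordinate for each row of $E_j$. The weights between layer $j$ and layer $j-1$ form the matrix $\delta E_j$. Each gate $g_{jk}$ has weight $-\delta$ to every coordinate of layer $j+1$.

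\emph{4) Trigger.} Agents $1$ and $2$ receive coordinates $s_1$ and $s_2$, with weight $2$ between them. The weight between $s_1$ and the entry $p_\halt$ of layer $0$ is $\delta$. Finally, layer $0$ receives an extra coordinate $r$, which is not part of its word. It has weight $-\delta$ to $s_1$, to $s_2$ and to the gates $g_{29,k}$. Its role is to clear the trigger in the first sweep.

All coordinates other than $s_1$ and $s_2$ form the \emph{core}.

\subsection{Convergence analysis}
\begin{lem}[Critical points]
\label{lem:crit}
For small $\delta$, the matrix $I-W$ has exactly one negative eigenvalue, and its core submatrix is positive definite. The critical points of \eqref{eq:W} are $0$ and the unique global minimiser $z^\circ$. At $z^\circ$ we have $s_1=s_2=1$ and $f<0$.
\end{lem}
\begin{proof}
The clock weights form the Kronecker product of $\mathbf1\mathbf1^\top-I_3$ and $D$. Its eigenvalues are $-\frac12,-\frac32,\frac14,\frac34$. At $\delta=0$, the core submatrix of $I-W$ is thus positive definite and decoupled from $(s_1,s_2)$, whose submatrix has eigenvalues $3$ and $-1$. The first claim follows by continuity.

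A point is critical if and only if $z=P_\Zcal(Wz)$. All weights of $r$ are nonpositive, so $r=0$ at such a point. Then $s_2=\min\{1,2s_1\}$ and $s_1\ge\min\{1,2s_2\}$, which forces $(s_1,s_2)=(0,0)$ or $(1,1)$. In each case the core is determined uniquely, by strong convexity. The first case gives $z=0$. The value of $f$ at $s_1=s_2=1$ with zero core is $-1$, so the global minimiser falls under the second case.
\end{proof}

\begin{lem}[One machine step]
\label{lem:step}
The maps $\Phi_1,\ldots,\Phi_4$ fix every word that encodes a configuration. The map $\Phi_{30}\circ\cdots\circ\Phi_5$ sends such a word to one that encodes the next configuration.
\end{lem}
\begin{proof}
The first claim is immediate. After $\Phi_5$,
\begin{align*}
\zeta_q=[2p_q-3m_i]_+-[p_q-3m_i]_+ .
\end{align*}
This equals $u$ if $p_q=u$ and $m_i\le u/3$. It equals zero if $p_q=0$ or $m_i\ge u$. Hence $E_6$ executes the current instruction, and it preserves $u$ and the fractional parts of the $m_i/u$. The result is nonnegative, so the remaining maps fix it.
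\end{proof}

The next lemma shows that the clock keeps running in the coupled system, and that it leaves only one layer open at a time. Set
\begin{align*}
\kappa:=\tfrac12\min_{j,k}\ell_{jk}^\top v(k),\qquad
\Lambda:=\frac4\gamma\max_{j,k,t}|\ell_{jk}^\top v(t)|,
\end{align*}
with all indices in $\{1,\ldots,30\}$. For $t_0$ a multiple of $30$, the state after time $t_0$ is \emph{ready with amplitude} $a\in(0,\frac14]$ if the following hold:
\begin{itemize}
\item[(R1)] $\|c(t_0-1)-(a,0)\|_\infty\le\delta a$, $\|c(t_0)\|_\infty\le\delta a$ and $\|c(t_0-2)\|_\infty\le2a$;
\item[(R2)] all gates are at most $\Lambda\delta a$, and all gates $g_{j0}$ are at least $\kappa\delta a$;
\item[(R3)] all coordinates of all layers are at most $\delta^2a$.
\end{itemize}

\begin{lem}[One clock period]
\label{lem:period}
Let $\delta$ be small enough and $\omega_t\in[1-\delta,1]$. Assume that the state after time $t_0$ is ready with amplitude $a$, and that $s_1=s_2=0$ after time $t_0+2$. Then:
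\begin{itemize}
\item[(i)] after each time $t\in\{t_0+1,\ldots,t_0+30\}$, all gates $g_{tk}$ vanish, and so do all layers of agent $t$ other than layer $t$;
\item[(ii)] $s_1$ and $s_2$ stay zero up to time $t_0+30$;
\item[(iii)] the state after time $t_0+30$ is ready with an amplitude $a'\le a/2$.
\end{itemize}
\end{lem}
\begin{proof}
Shift time so that $t_0=0$. The constants in $O(\cdot)$ do not depend on $\delta$, $a$ or the $\omega_t$. We argue by induction over the thirty updates. Along with (i) and (ii), we maintain that $c(t)=a\bar c(t)+O(\delta a)$, that all gates are $O(\delta a)$, and that (R3) holds.

\emph{Clock.} In \eqref{eq:input}, the damping contributes $O(\delta a)$ and the gates contribute $O(\delta^2a)$. The input of the pair at time $t$ is thus
\begin{align*}
aD\big(\bar c(t-1)+\bar c(t-2)\big)+O(\delta a).
\end{align*}
It lies below the upper bound, so $c(t)=a\bar c(t)+O(\delta a)$. No entry of a nominal input is zero. For small $\delta$, the entries of $c(t)$ therefore vanish exactly where those of $\bar c(t)$ do.

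\emph{Gates.} The input of a gate $g_{jk}$ of agent $t$ is
\begin{align}
\label{eq:gate}
\delta a\,\ell_{jk}^\top v(t)+O(\delta^2a).
\end{align}
Its new value is $O(\delta a)$. By \eqref{eq:ell}, this value is zero if $j=t$ and at least $\kappa\delta a$ if $k=t$.

\emph{Layers.} Only layer $0$ is coupled to $s_1$ and $s_2$. It moves at times $3,6,\ldots,30$, when both are zero. Apart from the nonpositive gate terms, the input of any layer coordinate is therefore $O(\delta^3a)$. So is its new value, which maintains (R3).

Now let $j+1\not\equiv t\pmod{30}$ be a layer of agent $t$. The gate $g_{j,t-1}$ is at least $\kappa\delta a$, by (R2) if $t=1$ and by \eqref{eq:gate} otherwise. Every input of this layer is then at most
\begin{align*}
-(1-\delta)\kappa\delta^2a+O(\delta^3a)<0 .
\end{align*}
This proves (i). In particular, layer $0$ vanishes after each of the times $3,\ldots,29$, so $s_1$ and $s_2$ receive zero input. This proves (ii).

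\emph{End of the period.} By \eqref{eq:return} and the exact zeros found above, $c(30)=0$ and $c(29)=(a',0)$ with $a'=(\gamma+O(\delta))a$. The clock error has thus been absorbed into the amplitude. For small $\delta$ we have $\gamma a/2\le a'\le a/2$ and $\|c(28)\|_\infty\le2a'$, which gives (R1). Condition (R2) follows from \eqref{eq:gate} and the definitions of $\Lambda$ and $\kappa$. All layers are $O(\delta^3a)$, hence at most $\delta^2a'$, which gives (R3).
\end{proof}

We now fix a rational $\delta\le1/(4n)$ for which Lemmas \ref{lem:crit} and \ref{lem:period} hold.

\begin{theo}[Three blocks]
\label{th:three}
The rational three-block QP \eqref{eq:W} has exactly one negative Hessian eigenvalue and exactly two critical points, $0$ and the global minimiser $z^\circ$, with $\|z^\circ\|_\infty=1$. From $e\in\Nset$ one can compute a rational box $\Bcal_e\subset[0,1]^n$ of positive volume with the following property. For every $z^0\in\Bcal_e$ and all step sizes $\omega_t\in[1-\delta,1]$,
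\begin{align*}
\lim_{l\to\infty}z^l=\begin{cases}z^\circ&\text{if }e\in\Kcal,\\0&\text{if }e\notin\Kcal.\end{cases}
\end{align*}
\end{theo}
\begin{proof}
The first sentence is Lemma \ref{lem:crit}.

\emph{Step 1: the starting box.} Let $a=\frac14$ and $u=\delta^2a/(2e+2)$. Define a point $\hat z$ as follows. The clock pair of agent $2$ is $(a,0)$, and all gates $g_{j0}$ equal $\kappa\delta a$. In layer $0$, set $r=\delta^2a/2$ and
\begin{align*}
p_{q_0}=u,\quad m_1=(e+\tfrac16)u,\quad m_i=\tfrac16u~(i>1).
\end{align*}
All other coordinates are zero. Let
\begin{align*}
\Bcal_e:=\hat z+[0,\varrho]^n,\qquad\varrho:=\varrho_0/(e+1)^2,
\end{align*}
where $\varrho_0>0$ is a small rational number independent of $e$.

For small $\varrho_0$, every point of $\Bcal_e$ is ready with amplitude $a$. The inputs of $s_1$ at time $1$ and of $s_2$ at time $2$ are at most $4\varrho-\delta^3a/4<0$. Lemma \ref{lem:period} thus applies to the first period. It gives $r=0$ after time $3$. All weights of $r$ are nonpositive, so $r$ stays zero forever.

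\emph{Step 2: exact propagation.} Let $x(t)$ be the content of layer $t$ after time $t$, without $r$. Suppose that Lemma \ref{lem:period} applies to all periods up to the one containing some $t\ge4$. By (i), layer $t$ was cleared at time $t-3$, layer $t+1$ at time $t-2$, and the gates $g_{t-1,k}$ at time $t-1$. By (ii), the trigger contributes nothing. Only layer $t-1$ remains in \eqref{eq:input}, and so
\begin{align}
\label{eq:prop}
x(t)=\delta\omega_t\,\Phi_t\big(x(t-1)\big).
\end{align}

\emph{Step 3: the initial error.} For the start $\hat z$, equation \eqref{eq:prop} also holds at $t=1,2,3$, because layers $1,2,3$ and the gates $g_{0k}$ are initially zero. In that case $x(3)=\delta^3\omega_1\omega_2\omega_3\,x(0)$.

The updates are Lipschitz, uniformly in the step sizes. For any start in $\Bcal_e$, the word $x(3)/(\delta^3\omega_1\omega_2\omega_3u)$ therefore differs from its value for $\hat z$ by at most $C\varrho_0/(e+1)$, with $C$ independent of $e$. For small $\varrho_0$, the map $\Phi_4$ then sets all instruction entries other than $p_{q_0}$ to zero. It leaves each ratio $m_i/p_{q_0}$ within $\frac16$ of its value in $\hat z$. Hence $x(4)$ encodes the initial configuration for the input $e$.

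\emph{Step 4: the two outcomes.} The maps $\Phi_j$ are positively homogeneous, and positive factors do not change what a word encodes. By \eqref{eq:prop} and Lemma \ref{lem:step}, $x(30)$ encodes the configuration after one machine step.

Suppose that $x(30k)$ encodes the configuration after $k$ steps, and that its instruction is not $\halt$. Then $p_\halt=0$ in layer $0$, so $s_1$ and $s_2$ stay zero at the next two updates. Lemma \ref{lem:period} applies to the next period, and $x(30k+30)$ encodes the next configuration.

If $e\notin\Kcal$, this continues forever. The amplitudes tend to zero, and so does the state after time $30k$. By Lemma \ref{lem:conv}, $z^l\to0$.

If $e\in\Kcal$, some $x(30k)$ has $p_\halt>0$, and $s_1$ becomes positive at the next update. Since $r=0$ and $2\omega_t\ge\frac32$, each later update of $s_1$ or $s_2$ gives at least the minimum of $1$ and $\frac32$ times the other one. After finitely many sweeps, $s_1=s_2=1$ for good. By Lemmas \ref{lem:conv} and \ref{lem:crit}, $z^l\to z^\circ$.
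\end{proof}

\begin{rk}
The origin is a saddle point at which strict complementarity fails. It is known that saddle points of constrained programs can attract open sets \cite{nlr18}. Theorem \ref{th:three} is robust to changes in the start and in the step sizes. We do not claim that it is robust to changes in the cost.
\end{rk}

\begin{cor}[Stopping rules and success rates]
\label{cor:stop}
Fix a constant rational step $\omega\in[1-\delta,1]$ in \eqref{eq:W}.
\begin{itemize}
\item[(a)] No algorithm maps every rational start to a point at distance less than $\frac12$ from $z^\infty$ in the maximum norm. In particular, no computable stopping rule or bound on the number of sweeps achieves this accuracy.
\item[(b)] The probability of converging to $z^\circ$ from a uniformly distributed start is not computable.
\item[(c)] Deleting $s_1$ and $s_2$ leaves a strongly convex QP. For this QP it is undecidable, given a rational start, whether the entry $p_\halt$ of layer $0$ ever leaves its lower bound.
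\end{itemize}
\end{cor}
\begin{proof}
In (a), comparing the coordinate $s_1$ of the output with $\frac12$ would decide $\Kcal$. For (b), let $\Scal_l$ be the set of starts with $f(z^l)<0$. By Lemmas \ref{lem:conv} and \ref{lem:crit}, these sets increase to the basin of $z^\circ$, and Lemma \ref{lem:vol} applies. For (c), start from $\hat z$. Without the trigger, Lemma \ref{lem:period} applies to every period, and $p_\halt$ becomes positive in layer $0$ exactly when $e\in\Kcal$.
\end{proof}

\begin{cor}[Arbitrary damping]
\label{cor:steps}
For every rational $\omega\in(0,1)$ there is a rational box-constrained QP with $O(1/\omega)$ blocks and identity block Hessians for which the following is undecidable: given a rational start, does BCD with $M_i=I/\omega$ converge to zero?
\end{cor}
\begin{proof}
Let $m$ be the smallest integer with $\theta:=1-(1-\omega)^m\ge1-\delta$. The numbers $\pi_k:=\omega(1-\omega)^k/\theta$, $0\le k<m$, sum to one. Replace agent $i$ by $m$ consecutive agents with blocks $z_i^{(k)}\in[0,\pi_k]^{n_i}$, and use the cost $f(\sum_kz^{(k)})$. We claim that a sweep with step $\omega$ maps $(\pi_kz)_k$ to $(\pi_kz^+)_k$, where $z^+$ results from a sweep on \eqref{eq:W} with step $\theta$.

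Consider one coordinate of $z$. Let $y$ be its value, $\tilde y$ its input \eqref{eq:input} for the step $\theta$, and $y^+:=P_{[0,1]}(\tilde y)$. Suppose that its copies $j<k$ have moved to $\pi_jy^+$. The partial derivative for copy $k$ is then
\begin{align*}
\big(y-\tilde y+(1-(1-\omega)^k)(y^+-y)\big)/\theta .
\end{align*}
The gradient step for this copy leads to $\pi_ky^++(\omega/\theta)(\tilde y-y^+)$. Since $\tilde y-y^+$ is normal to $[0,1]$ at $y^+$, the projection onto $[0,\pi_k]$ is $\pi_ky^+$. The claim follows by induction, and Theorem \ref{th:three} applies.
\end{proof}

\section{Outer loop: Undecidable termination}
\label{sec:outer}
\subsection{Algorithm description}
Add to \eqref{eq:W} a fourth agent with a scalar variable $w$, which moves first in every sweep. Consider
\begin{align}
\label{eq:nlp}
&\text{minimise}~f(z)-w\,\phi(z)\\
&\text{s.t.}~w^2-1=0,\quad w\in[0,2],\quad z\in[0,1]^n,\nonumber
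\end{align}
where $\phi(z):=s_1-2\delta\sum_{\nu\in\text{core}}z_\nu$. The augmented Lagrangian is $L_\rho=f(z)-w\phi(z)+\Psi(w)$, with
\begin{align*}
\Psi(w):=\mu(w^2-1)+\tfrac\rho2(w^2-1)^2.
\end{align*}
Algorithm \ref{alg:outer} is the method of \cite{hj14} applied to \eqref{eq:nlp}.

\begin{algorithm}
\caption{\label{alg:outer}Method of multipliers for \eqref{eq:nlp}}
\begin{algorithmic}
\State $(\mu,\rho,\epsilon)\leftarrow(\mu_0,\rho_0,\epsilon_0)$
\Repeat
\Repeat
\State Apply Algorithm \ref{alg:sweep} to $L_\rho$ at the current $(w,z)$
\Until{the residual of $L_\rho$ is at most $\epsilon$}
\State $\mu\leftarrow\mu+\rho(w^2-1)$, $\epsilon\leftarrow\epsilon/\rho$, $\rho\leftarrow\beta\rho$
\Until{$|w^2-1|\le\eta$}
\end{algorithmic}
\end{algorithm}

The three original agents use a constant rational step $\omega\in[1-\delta,1)$. The new agent uses the proximal coefficient $2\max_{[0,2]}|\Psi''|$. These choices have the form required in \cite{hj14}. Every inner loop ends, by Lemma \ref{lem:conv}.

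\subsection{Convergence analysis}
\begin{lem}[Regularity]
\label{lem:reg}
Program \eqref{eq:nlp} has a unique KKT point. At this point the active constraint gradients are linearly independent, and strict complementarity and the second order sufficient condition hold.
\end{lem}
\begin{proof}
Feasibility forces $w=1$. As in Lemma \ref{lem:crit}, $r=0$ at a KKT point. The term $-ws_1$ then gives $s_1=1$, and hence $s_2=1$. The core minimises a positive definite form plus a linear term with coefficients $\delta$ or $2\delta$, so it is zero.

At this point, the partial derivatives in $s_1$ and $s_2$ are $-2$ and $-1$, and those in the core are positive. It is thus a KKT point, with $\mu=\frac12$ and positive multipliers for all active bounds. The active gradients form a basis of $\Rset^{n+1}$, so the second order condition holds trivially.
\end{proof}

Program \eqref{eq:nlp} therefore meets Assumptions 1 and 2 of \cite{hj14}. The next theorem shows why the local analysis in that paper cannot be completed by an effective characterisation of the successful starts.

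\begin{theo}[Termination of Algorithm \ref{alg:outer}]
\label{th:outer}
Fix rational parameters $\mu_0$, $\rho_0>1$, $\beta>1$, $\epsilon_0>0$ and $\eta\in(0,1)$. It is undecidable whether Algorithm \ref{alg:outer} terminates from a given rational start. For a start distributed uniformly in $[0,2]\times[0,1]^n$, the probability of termination is not computable. The probability of termination within $l$ sweeps tends to it at no computable rate.
\end{theo}
\begin{proof}
We show that, for small $\varrho_0$, the algorithm terminates from $(w,z)\in[0,\varrho]\times\Bcal_e$ if and only if $e\in\Kcal$.

At the start, $\phi(z)\le\varrho-\delta/2$ and $\Psi'(w)=O(\varrho)$. For small $\varrho_0$, the first update therefore sets $w=0$. We have $\Psi'(0)=0$ for all $\mu$ and $\rho$, and $\phi\le0$ when $s_1=0$. So $w$ stays zero until $s_1$ becomes positive. Up to that time, the sweeps of the successive inner loops together form the run of Theorem \ref{th:three}. If $e\notin\Kcal$, then $|w^2-1|=1$ at every outer test, and the algorithm does not stop.

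Let $e\in\Kcal$, and suppose that the algorithm does not stop. It then performs infinitely many sweeps, so $s_1$ becomes positive. The variable $w$ adds a nonnegative term to the input of $s_1$ and a nonpositive term to that of $r$. As in Theorem \ref{th:three}, $s_1=1$ from some sweep on. Since $\delta\le1/(4n)$, it follows that $\phi\in[\frac12,1]$ from then on.

Let $w_k$ be the value at the end of inner loop $k$. There $\partial_wL_{\rho_k}=2w_k\mu_{k+1}-\phi$. Take $k$ so large that also $\epsilon_k\le\frac14$ and $\eta\rho_k>1$. The residual test excludes $w_k=0$, and it gives
\begin{align}
\label{eq:signs}
w_k<1\Rightarrow\mu_{k+1}>0,\qquad w_k>1\Rightarrow\mu_{k+1}<1 .
\end{align}
Since $|w_k^2-1|>\eta$, the update from $\mu_k$ to $\mu_{k+1}$ is a decrease by more than $1$ in the first case and an increase by more than $1$ in the second. Thus $\mu_k>1$ in the first case and $\mu_k<0$ in the second.

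By \eqref{eq:signs}, neither case can be followed by the other. The multiplier therefore either tends to $-\infty$ while staying positive, or tends to $+\infty$ while staying below $1$. Both are impossible, so the algorithm stops.

Undecidability now follows from Lemma \ref{lem:minsky}. All updates and tests are semi-algebraic with rational data. Lemma \ref{lem:vol}, applied to the sets of starts that terminate within $l$ sweeps, gives the remaining claims.
\end{proof}

\section{Numerical example}
\label{sec:num}
The difference between two and three blocks can be checked by hand on the clock alone:
\begin{align*}
\text{minimise}~\frac12\sum_{i=1}^3\|z_i\|^2-\sum_{i<j}z_i^\top Dz_j\quad\text{s.t.}~z_i\in[0,1]^2 .
\end{align*}
The Hessian has eigenvalues between $\frac14$ and $\frac52$, and the minimiser is the origin. Apply exact BCD from $z_2=(1,0)$ and $z_1=z_3=0$. Write $+$ if only the first entry of a block is positive, $-$ if only the second is, and $0$ if both vanish. Table \eqref{eq:table} gives
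\begin{align*}
\begin{array}{c|cccccccccc}
\text{sweep}&1&2&3&4&5&6&7&8&9&10\\\hline
z_1&-&-&-&0&+&+&+&+&0&-\\
z_2&+&0&-&-&-&-&0&+&+&+\\
z_3&+&+&+&+&0&-&-&-&-&0
\end{array}
\end{align*}
and $z^{l+10}=(3/128)^6z^l$ for $l\ge1$. The iterates converge quickly, yet they run through ten different active sets forever. By Theorem \ref{th:two}, this cannot happen if the same six variables are divided among at most two agents with constant proximal matrices satisfying Assumption \ref{ass:M}.

\end{document}
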